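\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cG}{\mathcal G}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sfp}{\mathsf p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\loc}{loc}

\title{Gaussian Equivalence and Optimal Weights for Exact\\ Variable Clustering of Matrix Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the latent variable model of Lee, Deng and Ning, each entry of a data matrix has its own unknown noise variance. We determine, with exact constants, how this noise affects recovery of the row and column clusters when the sample size $n$ is fixed and each entry is only weakly informative. The main tool is an invariance principle: a slightly tempered posterior, even a misspecified one, gives the truth at least as much expected mass as a Gaussian posterior with the same information. It holds for every prior, and its error does not grow with the number of observations. Suppose that the variances in each row are drawn from an arbitrary unknown law. We show that, for every $n\ge1$, exact clustering has the same threshold as the Gaussian problem with known precisions equal to the Fisher informations of the noise. Weights learned from the data attain this threshold. The law of the clusters and latent variables is arbitrary, and the numbers of clusters may grow polynomially. For adversarial variances the sharp efficiency is $(1-2/n)_+$. With a fixed number of clusters the thresholds are explicit and are attained in nearly linear time.
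\end{abstract}

{\small\noindent\textit{Keywords}: Clustering, matrix data, exact recovery, heteroscedasticity, universality, adaptive estimation}

\section{Introduction}

Studies that record many genes in many tissues, or many brain regions under many tasks, produce one large matrix per subject. Subjects are few, and the quality of the measurements varies from entry to entry. Lee, Deng and Ning \cite{LDN}, extending the $G$-block model of \cite{Bunea}, describe such data by
\begin{equation}\label{model}
X^{(i)}=AZ^{(i)}B^T+\Gamma^{(i)}\in\RR^{p\times q},\qquad i=1,\dots,n.
\end{equation}
Here $A$ and $B$ are membership matrices for $K_1$ row clusters and $K_2$ column clusters, and $Z^{(i)}$ is latent. The noise entries $\Gamma^{(i)}_{ab}\sim N(0,\sigma_{ab}^2)$ are independent, with $pq$ unknown variances.

The central question of \cite{LDN} is how the entries should be weighted. They cluster the rows through $\EE(XWX^T)$ and find a matrix $W$ that is rate-optimal for an associated separation metric. Their theorem needs $\log p=o(n)$ and leaves the constant unspecified. Moreover, all rows share one $W$, and the metric contains arithmetic averages of the variances, so a single very noisy entry can void the guarantee. We ask for the best performance of \emph{any} method, with its exact constant, when $n$ is fixed and no individual variance can be estimated consistently.

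Three lines of work are close to this question. The first is exact clustering. Results for tensor block models \cite{HLWZ,ZC} are stated through the largest noise variance and hold up to constants or logarithms. Sharp exponents with unknown weight densities are known for weighted networks with a common within-cluster law and a common between-cluster law \cite{XJL}.

The second is estimation of one common mean under unknown variances. The weight $(n-2)/|x-\mu|^2$ and its efficiency $1-2/n$ go back to Bartlett \cite{Bartlett} and Neyman and Scott \cite{NS}. Adaptation to an unknown noise law goes back to \cite{Stone,BK}. Recent work \cite{CV,HSS} obtains near-optimal rates for arbitrary variances, in \cite{HSS} by empirical Bayes. We use these ideas to choose the weights. The parameter in those works has fixed dimension, whereas ours ranges over exponentially many partitions.

The third is channel universality. Lindeberg's method \cite{Chatterjee} shows that weak observations may be replaced by Gaussian ones when computing free energies, overlaps and mean squared errors \cite{KXZ,GKKZ,ZR}. Its errors add up over the observations. For an $N\times N$ matrix, Proposition 2.4 of \cite{GKKZ} controls the log partition function to within $O(\sqrt N)$, while exact recovery depends on changes of order one. Orderings of channels \cite{MP} avoid this accumulation, but they concern a statistician who knows the channel.

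Our first contribution is an invariance principle that is precise enough for exact recovery and allows a misspecified likelihood (Theorem \ref{inv}). We raise the likelihood to a power slightly below one. Tempering is a familiar protection against misspecification \cite{BPY}. Here it gives each Lindeberg step a small gain that exceeds the error of that step, so nothing accumulates.

Our second contribution is to reduce clustering under unknown noise to clustering under known Gaussian noise, in both directions (Theorems \ref{upper} and \ref{lower}). The reduction holds for any law of the clusters and of the bounded latent variables, including laws for which the Gaussian threshold is not known. When the variances in a row share an unknown law, we attain the optimal threshold for that particular law. It may spread over any number of scales, and no moment condition is imposed. When the variances are adversarial, the Neyman--Scott efficiency is exactly what can be guaranteed.

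Our third contribution is a nearly linear time algorithm that attains these thresholds for a fixed number of clusters, without knowing the law of the latent variables (Theorem \ref{fast}).

Section \ref{method} describes the estimator and Section \ref{theory} gives the main theorems. Section \ref{fixed} treats a fixed number of clusters. Extensions and limitations are in Sections \ref{ext} and \ref{disc}. All proofs are in the Supplementary Material.

\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $\RR^n$. The ball of radius $2\sqrt n$ in $\RR^n$ is $\DD$, and $\kappa=(1-2/n)_+$. A radial function is also written as a function of the radius. The sample size $n$ is fixed. Constants $C_n$ depend only on $n$. Constants $C$, and those implicit in $O(\cdot)$, may also depend on the fixed parameters $c,\gamma,\delta$ below.

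\section{Methodology}\label{method}

\subsection{Clustering via a Tempered Posterior}

Collect the $n$ observations of entry $(a,b)$ in a vector $x_{ab}$, and those of latent variable $(k,l)$ in a vector $z_{kl}$. If $k(a)$ and $l(b)$ are the labels, (\ref{model}) reads
\[
x_{ab}=M_{ab}+\sigma_{ab}g_{ab},\qquad M_{ab}=z_{k(a)l(b)},\qquad g_{ab}\sim N(0,I_n).
\]
We assume that the latent variables are bounded, and choose units so that $z_{kl}\in[-1,1]^n$. The parameter $\theta=(A,B,z)$ has an arbitrary law $\pi$ and is independent of the noise. The target $\cG=\cG(\theta)$ is the pair formed by the row and column partitions. We consider two models for the precisions $\sigma_{ab}^{-2}$.
\begin{itemize}
\item[(R)] They are independent, and those in row $a$ have an unknown law $G_a$.
\item[(D)] They are arbitrary unknown constants.
\end{itemize}

Our benchmark is the problem with known Gaussian noise. For an array $w=(w_{ab})\ge0$, let
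\[
S(w)=\sup_{\hat\cG}\PP(\hat\cG=\cG)\quad\text{when } x_{ab}\sim N(M_{ab},I_n/w_{ab})\text{ and } w,\pi\text{ are known}.
\]
An entry with $w_{ab}=0$ is unobserved. Since noise can be added, $S$ is nondecreasing in $w$.

Let $\tau$ be a known lower bound for all $\sigma_{ab}$, and set $\varepsilon=(\log\tau)^2/\tau$ and $\beta=1-\varepsilon$.

\medskip\noindent\textbf{Algorithm 1.} Given functions $\ell_{ab}:\RR^n\to\RR$, draw $\hat\theta$ from the law proportional to
\[
\exp\Big\{\beta\sum_{a,b}\ell_{ab}\big(x_{ab}-M_{ab}(\theta)\big)\Big\}\,\pi(d\theta),
\]
and return $\hat\cG=\cG(\hat\theta)$.

\subsection{Optimal Choice of the Weights}\label{weights}

Let $\phi_t$ be the density of $N(0,I_n/t)$. For a law $G$ of the precision $t$, define
\begin{equation}\label{fisher}
f=\int\phi_t\,dG(t),\quad h=\frac1f\int t\phi_t\,dG(t),\quad s(x)=h(x)x,\quad J(G)=\frac1n\int|s|^2f.
\end{equation}
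Then $s=-\nabla\log f$, and $J(G)$ is the Fisher information per coordinate. Using $\ell=\log f$ amounts to giving each entry its own weight $h$, the conditional mean of its precision given its residual. The Cauchy--Schwarz and Jensen inequalities give
\[
\kappa\,\EE\sigma^{-2}\le J(G)\le\EE\sigma^{-2}.
\]
So for $n\ge3$ the relevant noise level is the harmonic mean of the variances.

\medskip\noindent\textbf{Weights for model (R).} We learn $s$ for each row by score matching \cite{Hyv} on geometric shells. Fix a small $\delta>0$. Let $\chi:\RR\to[0,1]$ be a $C^1$ piecewise polynomial that vanishes outside $(0,1)$ and equals one on $[\delta,1-\delta]$. For $j\ge0$ put
\[
r_j=\delta\tau e^{j\delta},\qquad I_j=\{r_j\le|x|<r_{j+1}\},\qquad v_j(x)=\chi\Big(\frac{|x|-r_j}{r_{j+1}-r_j}\Big)\frac x{r_j}.
\]
Hold out each entry independently with probability $\delta$. Let $\hat\sfa_j,\hat\sfb_j,\hat\sfp_j$ be the averages of $\dv v_j$, $|v_j|^2$ and $1_{I_j}$ over the held-out vectors $x_{ab}$ of row $a$. With any ratio whose denominator vanishes set to zero, define
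\begin{equation}\label{learned}
\hat c_j=\frac{\hat\sfa_j}{\max(\hat\sfb_j,\hat\sfp_j/2)},\qquad
\hat v=\frac{\sum_j\hat c_j\hat\sfa_j}{\sum_j\hat c_j^2\hat\sfb_j}\ \sum_j\hat c_jv_j .
\end{equation}
Let $\hat\ell$ be the radial function with $\nabla\hat\ell=-\hat v$ and $\hat\ell(0)=0$. We take $\ell_{ab}=\hat\ell$ for the retained entries of row $a$, and $\ell_{ab}=0$ for the held-out ones.

\medskip\noindent\textbf{Weights for model (D).} Here there is no law to learn. For $n\ge3$ we use a smoothed form of the Bartlett weight,
\begin{equation}\label{bartlett}
\ell_{ab}(x)=-\frac{n-2}2\log(1+|x|^2).
\end{equation}

\section{Theoretical Guarantees}\label{theory}

\subsection{An Invariance Principle for Exact Recovery}

Call a jointly measurable random function $L$ on $\DD$ \emph{$(\lambda,\eta)$-regular} if $0\le4n\lambda\le1$ and, for all $D,D'\in\DD$,
\begin{align}
\big|\EE L(D)+\lambda|D|^2/2\big|&\le\eta\lambda|D|^2,\label{r1}\\
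\big|\EE L(D)L(D')-\lambda\ip D{D'}\big|&\le\eta\lambda(|D|^2+|D'|^2),\label{r2}\\
\EE|L(D)|^3e^{4|L(D)|}&\le\eta\lambda|D|^2.\label{r3}
\end{align}
Such a function resembles the log-likelihood ratio of a Gaussian shift with small precision $\lambda$, but it need not be a log-likelihood ratio.

Let $\pi$ be any probability measure, and let $\theta\mapsto D_j(\theta)\in\DD$, $j\le N$, be measurable maps. For independent random functions $L=(L_1,\dots,L_N)$, define the expected posterior
\[
Q_L(d\theta)=\EE\bigg[\frac{\exp\sum_jL_j(D_j(\theta))}{\int\exp\sum_jL_j(D_j(\theta'))\,\pi(d\theta')}\bigg]\pi(d\theta).
\]

\begin{theorem}\label{inv}
There is a universal constant $C_0$ with the following property. Let $C_0\eta\le\varepsilon\le1/2$ and $\beta=1-\varepsilon$. Suppose that each $L_j$ is $(\lambda_j,\eta)$-regular and each $L_j'$ is $(\beta^2\lambda_j,\eta)$-regular. Then
\begin{equation}\label{dom}
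Q_{\beta L}(d\theta)\ \ge\ \exp\Big\{-4\varepsilon\sum_j\lambda_j|D_j(\theta)|^2\Big\}\,Q_{L'}(d\theta).
\end{equation}
\end{theorem}

In our applications $j$ is an entry, $\theta^*$ is the true parameter and $e_j$ is the noise. We take
\begin{equation}\label{increments}
D_j(\theta)=M_j(\theta)-M_j(\theta^*),\qquad L_j(D)=\ell_j(e_j-D)-\ell_j(e_j).
\end{equation}
Then $Q_{\beta L}$ is the law of $\hat\theta$ given $\theta^*$. At $\theta=\theta^*$ the exponential factor equals one, whatever the values of $N$ and $\sum_j\lambda_j$. The inequality holds for each $\theta^*$ separately, so it does not require a correct prior. The Gaussian model may be placed on either side, which yields both upper and lower bounds.

\subsection{Clustering Consistency of Algorithm 1}

We consider sequences of problems in which everything except $n$ may vary, subject to
\begin{itemize}
\item[(A)] $\tau\to\infty$ and $K_1K_2=o(\tau/\log^2\tau)$.
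\end{itemize}
The first part says that a single entry carries little information. This is the situation near the recovery threshold, where the $q$ entries of a row share information of order $\log p$. If $p\asymp q$ and the variances are comparable, then $\tau\asymp(q/\log p)^{1/2}$ there, and (A) allows $K_1K_2\le q^{0.49}$. The floor $\tau$ can always be enforced by adding noise, which replaces $\sigma_{ab}^2$ by $\sigma_{ab}^2+\tau^2$. No upper bound on the variances is assumed.

\begin{theorem}\label{upper}
Assume (A) and fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] In model (R), let $n\ge1$ and $\mathbf J_{ab}=J(G_a)$. Suppose that $q\min_aJ(G_a)\ge c\log(pq)$ for a constant $c>0$. If $\delta$ is small enough in terms of $n$ and $\gamma$, then Algorithm 1 with the weights (\ref{learned}) satisfies
\[
\PP(\hat\cG=\cG)\ge S\big((1-\gamma)\mathbf J\big)^4-o(1).
\]
\item[(ii)] In model (D), let $n\ge3$ and $w_{ab}=\sigma_{ab}^{-2}$. Algorithm 1 with the weights (\ref{bartlett}) satisfies
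\[
\PP(\hat\cG=\cG)\ge S\big((1-\gamma)\kappa w\big)^2-o(1).
\]
\end{itemize}
\end{theorem}

In particular, the algorithm is consistent whenever the Gaussian benchmark is. There is no separation, balance or stability condition. The condition in (i) asks only that each row carry information of logarithmic order. It holds automatically above the threshold of Corollary \ref{explicit}.

\subsection{Minimax Optimality}

\begin{theorem}\label{lower}
Assume (A), and fix $n\ge1$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] Let the precisions be independent, with laws $G_{ab}$ on $(0,\tau^{-2}]$, and let $\mathbf J_{ab}=J(G_{ab})$. Every estimator, even one that knows $\pi$ and all $G_{ab}$, satisfies
\[
\PP(\hat\cG=\cG)^2\le S\big((1+\gamma)\mathbf J\big)+o(1).
\]
\item[(ii)] There is a law $G$, depending only on $n$ and $\gamma$, with mean one and compact support in $(0,\infty)$, for which the following holds. Let $w$ be any positive array with $\max w_{ab}=O(\tau^{-2})$. Let the precisions be $W_{ab}=w_{ab}t_{ab}$, with $t_{ab}$ i.i.d.\ from $G$. Then
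\[
\EE S(W)\ge S\big((1-\gamma)w\big)^2-o(1),
\]
while every estimator that is not given $W$ satisfies $\PP(\hat\cG=\cG)^2\le S((\kappa+\gamma)w)+o(1)$.
\end{itemize}
\end{theorem}

Call a sequence of positive arrays $w^*$ \emph{critical} if $S((1+\gamma)w^*)\to1$ and $S((1-\gamma)w^*)\to0$ for every $\gamma\in(0,1)$. Parts (i) of the two theorems say that, in model (R), the threshold is reached exactly when $\mathbf J$ is critical. Not knowing the laws $G_a$ costs nothing. For model (D), the factor $\kappa$ is sharp in every problem that has a sharp threshold.

\begin{corollary}\label{price}
Assume (A), let $w^*$ be critical with $\max w^*_{ab}=O(\tau^{-2})$, and fix $T>0$ with $T\kappa<1$. For every sequence of estimators there are deterministic arrays $w$, entrywise comparable to $w^*$, such that $S(w)\to1$ but $\PP(\hat\cG=\cG)\to0$ under the precisions $Tw$.
\end{corollary}

For $n\le2$ this holds for every $T$. If instead $T\kappa>1$, Theorem \ref{upper}(ii) gives consistency under $Tw$ whenever $S(w)\to1$.

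\section{Applications to a Fixed Number of Clusters}\label{fixed}

Let $K_1,K_2\ge2$ be fixed and known. Let the row and column labels be independent, with fixed positive probabilities $\mu_k$ and $\nu_l$. We condition on the latent variables, so $z$ is fixed, and assume:
\begin{itemize}
\item[(B)] The vectors $\sum_l\nu_lz_{kl}$, $k\le K_1$, are distinct, and so are the vectors $\sum_k\mu_kz_{kl}$, $l\le K_2$.
\end{itemize}
This holds almost surely if $Z^{(1)}$ has a density. Put
\[
\Delta_r^2=\min_{k\ne k'}\sum_l\nu_l|z_{kl}-z_{k'l}|^2,\qquad
\Delta_c^2=\min_{l\ne l'}\sum_k\mu_k|z_{kl}-z_{kl'}|^2.
\]
For a set $E$ of entries, let $F_E(u)=\sum_{(a,b)\in E}\ell_{ab}(x_{ab}-u)$. Parabolic interpolation gives the location estimate
\[
\loc(E)_i=\frac{F_E(\mathbf e_i)-F_E(-\mathbf e_i)}{2\{2F_E(0)-F_E(\mathbf e_i)-F_E(-\mathbf e_i)\}},\qquad i\le n.
\]
The next algorithm follows the usual scheme of initialization and refinement \cite{GMZZ}.

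\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Assign the entries independently to folds $0,1,2,3$ with probabilities $\delta,\delta,\delta,1-3\delta$. Choose $\ell_{ab}$ as in Section \ref{weights}, with fold 0 held out in model (R).
\item For each row $a$, let $y_a$ be $\loc$ of its entries in fold 1. Among $y_1,\dots,y_{\lceil\log p\rceil}$, choose $K_1$ centres minimizing $\sum_a\min\{1,\text{distance from }y_a\text{ to the nearest centre}\}$. Let $\tilde k(a)$ index the nearest centre. Obtain $\tilde l(b)$ for the columns in the same way.
\item Let $\hat z_{kl}$ be $\loc$ of the entries in fold 2 with $\tilde k(a)=k$ and $\tilde l(b)=l$, projected on $[-1,1]^n$.
\item Give row $a$ the label $k$ maximizing $\sum_b\ell_{ab}(x_{ab}-\hat z_{k\tilde l(b)})$, summed over its entries in fold 3. Treat the columns symmetrically.
\end{enumerate}
It uses $pq\,\mathrm{polylog}(pq)$ arithmetic operations and does not need $\mu$, $\nu$ or $z$.

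\begin{theorem}\label{fast}
Assume (B) and $\tau\to\infty$. Define $\lambda_{ab}$ in one of three ways:
\begin{itemize}
\item in model (R) with $q\min_aJ(G_a)\ge c\log(pq)$, let $\lambda_{ab}=J(G_a)$;
\item in model (D) with $n\ge3$, let $\lambda_{ab}=\kappa\sigma_{ab}^{-2}$;
\item for known variances and $\ell_{ab}(x)=-|x|^2/(2\sigma_{ab}^2)$, let $\lambda_{ab}=\sigma_{ab}^{-2}$.
\end{itemize}
Suppose that, for a fixed $\gamma>0$,
\begin{equation}\label{cond}
\sum_a\exp\Big(-\frac{\Delta_r^2\sum_b\lambda_{ab}}{8+\gamma}\Big)+\sum_b\exp\Big(-\frac{\Delta_c^2\sum_a\lambda_{ab}}{8+\gamma}\Big)\to0.
\end{equation}
If $\delta$ is small enough in terms of $n$ and $\gamma$, Algorithm 2 recovers both partitions with probability tending to one.
\end{theorem}

\begin{corollary}\label{explicit}
Assume (B), let $p,q\to\infty$, and suppose that
\[
w^*=\max\Big\{\frac{8\log p}{q\Delta_r^2},\ \frac{8\log q}{p\Delta_c^2}\Big\}\to0.
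\]
Then the constant array $w^*$ is critical. Let the precisions be i.i.d.\ from any unknown law $G$ on $(0,\tau^{-2}]$, with $\tau\to\infty$, and fix $n\ge1$ and $\gamma\in(0,1)$. If $J(G)\ge(1+\gamma)w^*$, Algorithm 2 with small $\delta$ succeeds with probability tending to one. If $J(G)\le(1-\gamma)w^*$, every estimator fails with probability tending to one.
\end{corollary}

\section{Further Extensions}\label{ext}

\subsection{Tensors, Centred Data and Unbounded Latent Variables}
The proofs of Theorems \ref{upper} and \ref{lower} use the matrix layout only twice. Given $\cG$, the array $M$ is constant on each of $K_1K_2$ blocks. In model (R), the entries fall into $p$ groups of size $q$. The theorems therefore hold for tensors of any order, with the product of the numbers of clusters in place of $K_1K_2$, and slices in place of rows.

If each entry has an unknown mean, project $x_{ab}$ onto the orthogonal complement of the all-ones vector. After a change of units, the projected data follow the same model with $n-1$ in place of $n$. For Gaussian or other unbounded latent variables, condition $\pi$ on the event that they are all bounded by some level, and rescale. Each success probability changes by at most the probability of the discarded event.

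\subsection{Binary Observations}
Theorem \ref{inv} is not tied to additive noise. The next result covers block models and planted subgraphs of any sparsity, in graphs or hypergraphs, when the signal changes each edge probability by a small relative amount.

\begin{proposition}\label{binary}
Let $M$ have any law on a finite subset of $[-1,1]^N$. Given $M$, observe independent Bernoulli variables with means $b_j(1+M_j/\tau)$, where $0<b_j\le1/2$. Let $S_{\rm Ber}$ be the optimal probability of recovering $M$. Let $S(w)$ be the same for observations $N(M_j,1/w_j)$, and put $\lambda_j=b_j/\{(1-b_j)\tau^2\}$. If $\tau$ exceeds a universal constant, then
\[
S_{\rm Ber}\ge S(\beta^2\lambda)^2\qquad\text{and}\qquad S(\beta^{-2}\lambda)\ge S_{\rm Ber}^2 .
\]
\end{proposition}

\section{Discussion}\label{disc}

For weak entries, the noise in model (\ref{model}) affects exact recovery only through a Fisher information, and the optimal weights are functions of the individual residuals. Several limits of the results should be kept in mind. Algorithm 1 uses the law $\pi$, as the benchmark does, and it may be expensive to run. We prove computational efficiency only in the setting of Section \ref{fixed}. The constants are not tracked as $n$ grows. The bound on $K_1K_2$ comes from the exponential factor in (\ref{dom}), because the latent values are estimated but not recovered exactly. For the same reason we do not cover recovery of the rows when the columns cannot be recovered. That case, and the case of strongly informative entries, remain open.

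\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Proof of the Invariance Principle}

\begin{proof}[Proof of Theorem \ref{inv}]
All constants in this proof are universal.

\emph{One observation.} Let $L$ be $(\lambda,\eta)$-regular, let $D_0\in\DD$, and let $\mathfrak m$ be a probability measure on $\DD$. Put $\bar D=\int D\,d\mathfrak m$, $V=\int|D|^2d\mathfrak m$ and
\[
F(u)=\frac{e^{uL(D_0)}}{\int e^{uL}\,d\mathfrak m},\qquad 0\le u\le1.
\]
Write $\langle\cdot\rangle_u$ for the average under the measure proportional to $e^{uL}\mathfrak m$. The first three derivatives of $\log F$ are $L(D_0)-\langle L\rangle_u$ and minus the second and third cumulants of $L$ under this measure. Hence $|F'''|\le CF\{|L(D_0)|^3+\langle|L|^3\rangle_u\}$.

By Jensen's inequality, $1/\int e^{uL}d\mathfrak m\le\int e^{|L|}d\mathfrak m$. So $|F'''|$ is at most $C$ times the average, over independent $D_1,D_2,D_3\sim\mathfrak m$, of
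\[
\big(|L(D_0)|^3+|L(D_1)|^3\big)e^{\sum_{i=0}^3|L(D_i)|}\le2\sum_{i=0}^3|L(D_i)|^3e^{4|L(D_i)|}.
\]
By (\ref{r3}), $\EE\sup_u|F'''(u)|\le C\eta\lambda(V+|D_0|^2)$. Also
\[
F'(0)=L(D_0)-\langle L\rangle_0,\qquad F''(0)=F'(0)^2-\langle L^2\rangle_0+\langle L\rangle_0^2 .
\]
Taylor's formula with (\ref{r1}) and (\ref{r2}) now gives
\begin{equation}\label{step}
\EE F(u)=1+\frac{u(1-u)}2\lambda(V-|D_0|^2)+u^2\lambda\ip{\bar D-D_0}{\bar D}+R,
\end{equation}
where $|R|\le C_1\eta\lambda(V+|D_0|^2)$.

Let $\Phi=\EE F(\beta)$. Let $\Phi'$ be the same quantity at $u=1$ for a $(\beta^2\lambda,\eta)$-regular function $L'$. The inner product terms of $\Phi$ and $\Phi'$ in (\ref{step}) coincide. Take $C_0=8C_1$. Since $\varepsilon/4\le\beta(1-\beta)/2\le\varepsilon/2$, the gain in $V$ covers the $V$ parts of both remainders, and
\[
\Phi\ge\Phi'-\varepsilon\lambda|D_0|^2 .
\]
We also have $\ip{\bar D-D_0}{\bar D}\ge-|D_0|^2/4$ and $\lambda|D_0|^2\le1$. So (\ref{step}) gives $\Phi\ge1-\varepsilon-1/4\ge1/4$. Therefore
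\begin{equation}\label{onestep}
\Phi'\le\Phi\,(1+4\varepsilon\lambda|D_0|^2)\le\Phi\,e^{4\varepsilon\lambda|D_0|^2}.
\end{equation}

\emph{All observations.} Take the families $L$ and $L'$ independent. Let $\varrho_j(\theta)$ be the $\pi$-density of the expected posterior built from $\beta L_1,\dots,\beta L_j,L'_{j+1},\dots,L'_N$. Let $H(\theta)$ be the sum of the $N-1$ terms of index other than $j$. Let $\mathfrak m$ be the law of $D_j$ under the measure proportional to $e^H\pi$. Then
\[
\varrho_j(\theta)=\EE\bigg[\frac{e^{H(\theta)}}{\int e^Hd\pi}\cdot\frac{e^{\beta L_j(D_j(\theta))}}{\int e^{\beta L_j}d\mathfrak m}\bigg],
\]
and $\varrho_{j-1}(\theta)$ is the same expression with $L_j'$ in place of $\beta L_j$. Conditioning on the other $N-1$ functions and using (\ref{onestep}) gives $\varrho_j(\theta)\ge e^{-4\varepsilon\lambda_j|D_j(\theta)|^2}\varrho_{j-1}(\theta)$. Iterating over $j$ proves (\ref{dom}).
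\end{proof}

\section{Regularity of the Noise and of the Weights}

From now on $\tau$ is large and $\varepsilon=(\log\tau)^2/\tau$. Every function below is regular with $\eta=O(\tau^{-1}\log\tau)$, so $C_0\eta\le\varepsilon$. Replacing $\tau$ by a constant multiple changes only constants. We may therefore use the lemmas for precisions of size $O(\tau^{-2})$.

\subsection{Gaussian scale mixtures}

Let $G$ be any law on $(0,\tau^{-2}]$. Use the notation (\ref{fisher}), with $J=J(G)$ and $e\sim f$. Put
\[
u_D(x)=\frac{f(x-D)}{f(x)}-1,\qquad \iota=|x|^2h^2f,\qquad\text{so that}\quad\int\iota=nJ.
\]
The functions $f$ and $h$ are radial and nonincreasing, since $h'(r)=-r\Var(t\mid x)$. On the ball $|x|\le2\tau$, both $f$ and $hf$ are within a factor $e^2$ of their values at zero. Hence $h^2f$ varies there by a bounded factor. Comparing with the annulus $\tau\le|x|\le2\tau$, we get
\begin{equation}\label{inner}
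\int h^2f\le C_n\tau^{-2}J,\qquad\int_{|x|\le2\delta\tau}\iota\le C_n\delta J\quad(\delta\le1).
\end{equation}

\begin{lemma}\label{mix}
The function $L(D)=\log(1+u_D(e))$ is $(J,C_n/\tau)$-regular, and for $D\in\DD$,
\begin{equation}\label{lin}
\|u_D(e)-\ip{s(e)}D\|_2+\|L(D)-\ip{s(e)}D\|_2\le C_n\tau^{-1}\sqrt J\,|D|.
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\sqrt t|x|$ and $H(x)=\EE[te^{2y}\mid x]$. We first show that, for $2\le k\le7$,
\begin{equation}\label{mom}
\int H^kf\le C_n\tau^{-2(k-1)}J,\qquad\int|s|^kf\le C_n\tau^{-(k-2)}J.
\end{equation}
Put $x'=x/2$, so that $\phi_t(x)=e^{-3y^2/8}\phi_t(x')$.

Suppose first that $|x|^2h(x')\le1$. Jensen's inequality gives $f(x)\ge e^{-3/8}f(x')$. Since $(Hf)(x)\le C_n(hf)(x')$, it follows that $H(x)\le C_nh(x')$. Thus $(H^kf)(x)\le C_n\tau^{-2(k-2)}(h^2f)(x')$. Also $|s(x)|\le|x|h(x')\le h(x')^{1/2}\le1/\tau$, so $|s|^kf\le\tau^{-(k-2)}\iota$ at $x$.

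Suppose next that $|x|^2h(x')>1$. Then $(hf)(x')\le4\iota(x')$. By Jensen's inequality,
\begin{align*}
(H^kf)(x)&\le\int t^ke^{2ky}\phi_t(x)\,dG\le C_n\tau^{-2(k-1)}(hf)(x'),\\
(|s|^kf)(x)&\le\int t^{k/2}y^k\phi_t(x)\,dG\le C_n\tau^{-(k-2)}(hf)(x').
\end{align*}
Integrating both cases and using (\ref{inner}) proves (\ref{mom}).

Now $1+u_D(x)=\EE[\exp(t\ip xD-t|D|^2/2)\mid x]$. The exponent is bounded in absolute value by $\psi=t|x||D|+t|D|^2/2$, and $\psi\le\sqrt t|D|(1+y)\le1+y$. Expanding the exponential gives
\[
|u_D-\ip sD|\le C_n|D|^2H,\qquad\Psi:=\EE[e^\psi\mid x]-1\le C_n|D|(|s|+H).
\]
By Jensen's inequality, $e^{|L|}\le1+\Psi$. Hence $|L-u_D|\le\Psi^2$ and $|L|^3e^{4|L|}\le\Psi^3(1+\Psi)^4$. With (\ref{mom}), these bounds give (\ref{lin}) and (\ref{r3}). Since $\EE ss^T=JI_n$, (\ref{lin}) gives (\ref{r2}). Finally, $\EE e^L=1$ implies $\EE L=-\EE L^2/2+O(\EE|L|^3e^{|L|})$, which gives (\ref{r1}).
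\end{proof}

Taking $G$ to be a point mass shows that the Gaussian log-likelihood ratio with precision $w\le\tau^{-2}$ is $(w,C_n/\tau)$-regular. Conditions (\ref{r1})--(\ref{r3}) are preserved by averaging. So we also have:
\begin{itemize}
\item[$(*)$] If the precision $w\in[0,\tau^{-2}]$ is random and observed, the Gaussian log-likelihood ratio is $(\EE w,C_n/\tau)$-regular.
\end{itemize}

\subsection{The learned weights}

\begin{lemma}\label{score}
Let $\delta$ be small enough in terms of $n$. Compute (\ref{learned}) from $m$ independent vectors $M_i+e_i$, with $M_i\in\DD$ fixed and $e_i\sim f$. Suppose that $mJ\ge c\Lambda$ with $\Lambda\ge1$. There is a number
\[
\lambda\in[(1-C_n\sqrt\delta)J,\ J],
\]
depending on neither the data nor the $M_i$, such that the following holds with probability at least $1-10e^{-\Lambda}$. For a fresh $e\sim f$, the function $\hat L(D)=\hat\ell(e-D)-\hat\ell(e)$ is $(\lambda,C/\tau)$-regular.
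\end{lemma}

\begin{proof}
\emph{Step 1: approximation.} Let $\sfa_j,\sfb_j,\sfp_j$ be the means of $\dv v_j,|v_j|^2,1_{I_j}$ under $f$. Integration by parts gives $\sfa_j=\EE\ip{v_j}s$. Define
\[
c_j=\frac{\sfa_j}{\max(\sfb_j,\sfp_j/2)},\qquad v^\circ=\sum_jc_jv_j,\qquad\mathsf A=\EE\ip{v^\circ}s,\qquad\mathsf B=\EE|v^\circ|^2 .
\]
The $v_j$ have disjoint supports. So Bessel's inequality gives $\mathsf B\le\mathsf A\le\sum_j\sfa_j^2/\sfb_j\le nJ$. Also $\sum_jc_j^2\sfp_j\le2\mathsf A$. We claim that
\begin{equation}\label{approx}
\mathsf B\ge(1-C_n\sqrt\delta)\,nJ .
\end{equation}

Let $d_j=r_jh(r_{j+1})$. Since $h$ is nonincreasing, $|d_jv_j|^2\le\ip{d_jv_j}s$ pointwise. Therefore
\[
\frac{\sfa_j^2}{\sfb_j}\ge2d_j\sfa_j-d_j^2\sfb_j\ge d_j\sfa_j
\ge(1-C_n\delta)\,(h^2f)(r_{j+1})\int_{I_{j+1}}|x|^2dx\ge(1-C_n\delta)\int_{I_{j+1}}\iota .
\]
Call $j$ \emph{tame} if $r_j^2h(r_j)\le\delta^{-1/2}$. On a tame shell, $\log f$ varies by at most $2\sqrt\delta$, and $|v_j|\ge1$ on all but a fraction $C_n\delta$ of its volume. Thus $\sfb_j\ge\sfp_j/2$ and $c_j^2\sfb_j=\sfa_j^2/\sfb_j$.

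If $j$ is not tame, then $|x|^2h\ge e^{-2\delta}\delta^{-1/2}$ on $I_{j-1}$, where $I_{-1}$ is defined by the same formula as the other shells. By monotonicity of $h^2f$, we have $\int_{I_{j+1}}\iota\le C_n\int_{I_{j-1}}\iota$. Hence
\[
\sum_{j\text{ not tame}}\int_{I_{j+1}}\iota\le C_n\sqrt\delta\int|x|^2h\,\iota\le C_n\sqrt\delta\,(n+2)\int\iota .
\]
The last step follows by multiplying $(h^2f)'\le-rh^3f$ by $r^{n+2}$ and integrating by parts. The ball $|x|<r_1$ is handled by (\ref{inner}). This proves (\ref{approx}).

Set $\lambda=\mathsf A^2/(n\mathsf B)$. It lies in the stated interval, by (\ref{approx}) and the Cauchy--Schwarz inequality.

\emph{Step 2: estimation.} The average density of the sample is $f(1+\bar u)$, where $\bar u=m^{-1}\sum_iu_{M_i}$. By (\ref{lin}), $\EE\bar u^2\le CJ$. Put $\xi_j=\EE[\bar u^21_{I_j}]+(\Lambda+j)/m$. Since $r_j$ grows geometrically,
\begin{equation}\label{xi}
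\sum_j\xi_j/r_j^2\le CJ/\tau^2 .
\end{equation}
If $|g|\le1_{I_j}$, the sample mean of $g$ has bias at most $\sqrt{\sfp_j\xi_j}$ as an estimate of $\EE g(e)$. Its variance is at most $(2\sfp_j+\xi_j)/m$. We have $|v_j|\le2$ and $|\nabla v_j|\le C/r_j$. Apply Bernstein's inequality to three functions per shell, each with failure probability $2e^{-\Lambda-j}$. With probability at least $1-10e^{-\Lambda}$, for all $j$,
\begin{equation}\label{bern}
r_j|\hat\sfa_j-\sfa_j|+|\hat\sfb_j-\sfb_j|+|\hat\sfp_j-\sfp_j|\le C\big(\sqrt{\sfp_j\xi_j}+\xi_j\big).
\end{equation}
We work on this event. The definitions give $|c_j|,|\hat c_j|\le C/r_j$. We claim that
\[
(\hat c_j-c_j)^2\sfp_j\le C\xi_j/r_j^2 .
\]
If $\sfp_j/\xi_j$ exceeds a large constant, both denominators are at least $\sfp_j/4$, and the claim follows from (\ref{bern}). Otherwise it follows from the bound on the coefficients.

Let $\tilde v=\sum_j\hat c_jv_j$. By (\ref{xi}), $\|\tilde v-v^\circ\|_2\le C\sqrt J/\tau$ and $\sum_j\hat c_j^2\sfp_j\le CJ$. By (\ref{bern}), (\ref{xi}) and the Cauchy--Schwarz inequality,
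\[
\sum_j|\hat c_j||\hat\sfa_j-\sfa_j|+\sum_j\hat c_j^2|\hat\sfb_j-\sfb_j|\le CJ/\tau .
\]
So the ratio multiplying $\tilde v$ in (\ref{learned}) is $\mathsf A/\mathsf B+O(1/\tau)$. It follows that
\[
\EE\ip{\hat v}s=n\lambda+O(J/\tau),\qquad\EE|\hat v|^2=n\lambda+O(J/\tau).
\]
Moreover $|\hat v|\le C/\tau$, $|\nabla\hat v|\le C/\tau^2$ and $\EE|\nabla\hat v|^2\le CJ/\tau^2$.

\emph{Step 3: regularity.} We have $\hat L(D)=\int_0^1\ip{\hat v(e-\zeta D)}D\,d\zeta$, and $e-\zeta D$ has density $f(1+u_{-\zeta D})$. By symmetry, $\EE\hat v(e)=0$. So (\ref{lin}) and rotation invariance give
\[
\EE\hat L(D)=\int_0^1\EE\big[\ip{\hat v}Du_{-\zeta D}\big]d\zeta=-\frac{|D|^2}{2n}\EE\ip{\hat v}s+O(J|D|^2/\tau),
\]
which is (\ref{r1}). Using $1+u\le2+u^2$, we get
\[
\|\hat L(D)-\ip{\hat v(e)}D\|_2^2\le|D|^4\sup_{D'\in\DD}\EE\big[|\nabla\hat v|^2(1+u_{D'})\big]\le CJ|D|^2/\tau^2 .
\]
This gives (\ref{r2}). Since $|\hat L|\le C/\tau$, (\ref{r3}) follows from (\ref{r2}).
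\end{proof}

\subsection{The Bartlett weights}

\begin{lemma}\label{bart}
Let $n\ge3$ and $e\sim N(0,\sigma^2I_n)$ with $\sigma\ge\tau$. For $\ell$ as in (\ref{bartlett}), the function $L(D)=\ell(e-D)-\ell(e)$ is $(\kappa\sigma^{-2},C_n\tau^{-1}\log\tau)$-regular.
\end{lemma}

\begin{proof}
Let $R=(1+|e|^2)^{-1/2}$ and $v=-\nabla\ell$. On $e+\DD$, the derivatives of $\ell$ of order $k=1,2,3$ are $O(R^k)$. Hence $|L(D)|\le C_nR|D|\le C_n$ and
\[
L(D)=\ip{v(e)}D-\tfrac12D^T\nabla v(e)D+O(R^3|D|^3).
\]
Direct differentiation gives
\[
|v(e)|^2=(n-2)^2(R^2-R^4),\qquad\dv v(e)=(n-2)^2R^2+2(n-2)R^4 .
\]
The variable $|e|^2/\sigma^2$ is stochastically at least $\chi^2_3$. Integration in polar coordinates therefore gives $\EE R^3\le C_n\sigma^{-3}\log\sigma$ and
\[
0\le\EE(|e|^{-2}-R^2)=\EE(|e|^{-2}R^2)\le C_n\sigma^{-3}.
\]
Since $\EE|e|^{-2}=\sigma^{-2}/(n-2)$, rotation invariance shows that $\EE vv^T$ and $\EE\nabla v$ both equal $\{\kappa\sigma^{-2}+O(\sigma^{-3}\log\sigma)\}I_n$. Also $\EE v=0$. Every other term in (\ref{r1})--(\ref{r3}) is at most $C_n\EE R^3$ times the squared norms on the right.
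\end{proof}

\section{Proofs of the Main Theorems}

\subsection{From domination to exact recovery}

\begin{lemma}\label{transfer}
Consider an experiment in which each entry is either unobserved, in which case $J_j=0$, or has independent noise from a known scale mixture as in Lemma \ref{mix}, with information $J_j$. Let $S'$ be its optimal probability of recovering $\cG$, and let $L_j'$ be its log-likelihood ratios. With $D_j$ as in (\ref{increments}), put $d^2=\beta^{-2}\sum_jJ_j|D_j(\theta)|^2$ and
\[
\Upsilon(\theta^*)=\int1\{\cG(\theta)=\cG(\theta^*)\}\,e^{-4\varepsilon d^2}\,Q_{L'}(d\theta).
\]
Then $\int\Upsilon\,d\pi\ge S'^2-C\varepsilon K_1K_2$.
\end{lemma}

By Theorem \ref{inv}, a tempered posterior draw built from independent $(\beta^{-2}J_j,\eta)$-regular functions succeeds, given $\theta^*$, with probability at least $\Upsilon(\theta^*)$. Under (A), its overall success probability is thus at least $S'^2-o(1)$.

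\begin{proof}
Let $\theta^*\sim\pi$, let $Y$ be the data of the experiment, and let $\theta$ be a draw from the true posterior. Given $Y$, the parameters $\theta$ and $\theta^*$ are i.i.d. Hence
\[
\PP\{\cG(\theta)=\cG(\theta^*)\}=\EE\sum_\cG\PP(\cG\mid Y)^2\ge\big(\EE\max_\cG\PP(\cG\mid Y)\big)^2=S'^2 .
\]
Since $e^{-x}\ge1-x$, it remains to bound $\EE[d^21\{\cG(\theta)=\cG(\theta^*)\}]$. Writing $\Var$ for the trace of the covariance, this equals
\[
2\beta^{-2}\,\EE\sum_\cG\PP(\cG\mid Y)^2\sum_jJ_j\Var(M_j\mid Y,\cG)\le8\,\EE\sum_jJ_j|\hat M_j-M_j|^2,
\]
where $\hat M$ is any estimator that is given $\cG$.

Fix one block, with common mean $z$ and total information $I=\sum_jJ_j>0$. Summing over its observed entries, let
\[
T_i=\sum_j\{\log f_j(x_j-\mathbf e_i)-\log f_j(x_j)\},\qquad i\le n.
\]
The $j$th summand is $L'_j(\mathbf e_i-z)-L'_j(-z)$. By (\ref{lin}), it is within $C\sqrt{J_j}/\tau$ of $\ip{s_j}{\mathbf e_i}$ in $L^2$. So $\Var_z(T)\le CI$. Multiplying this summand by $u_{z'-z}$ and using (\ref{lin}) again gives
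\[
\EE_{z'}T-\EE_zT=I(z'-z)+O(I|z'-z|/\tau).
\]
Let $\hat z$ minimize $|T-\EE_{z'}T|$ over $z'\in[-1,1]^n$. Then $|\hat z-z|\le4|T-\EE_zT|/I$, so $I\,\EE|\hat z-z|^2\le C$. Summing over the at most $K_1K_2$ blocks completes the proof.
\end{proof}

\subsection{Clustering consistency}

\begin{proof}[Proof of Theorem \ref{upper}]
For (ii), apply Lemma \ref{bart}, and Lemma \ref{transfer} with the Gaussian experiment of precision $\beta^2\kappa w$. The success probability is at least $S(\beta^2\kappa w)^2-o(1)$. The claim follows since $\beta\to1$ and $S$ is monotone.

For (i), let $\omega_{ab}\in\{0,1\}$ indicate the retained entries. Since $J(G_a)\le\tau^{-2}$, we have $q\ge c\tau^2\log(pq)$. So, with probability $1-o(1)$, every row has at least $\delta q/2$ held-out entries. Condition on such an $\omega$ and on $\theta^*$.

Apply Lemma \ref{score} to each row, with $\Lambda=2\log(pq)$. With probability $1-o(1)$ over the held-out data, uniformly in $\theta^*$, the functions (\ref{increments}) are $(\lambda_a\omega_{ab},C/\tau)$-regular. They are independent given the held-out data. The numbers $\lambda_a\ge(1-C_n\sqrt\delta)J(G_a)$ are deterministic.

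Given $\omega$ and $\theta^*$, the success probability is therefore at least $\Upsilon(\theta^*)-o(1)$. Here $\Upsilon$ belongs to the Gaussian experiment with precisions $W_{ab}=\beta^2\lambda_a\omega_{ab}$. Lemma \ref{transfer} and Jensen's inequality give
\[
\PP(\hat\cG=\cG)\ge\EE\big[S(W)^2\big]-o(1)\ge\{\EE S(W)\}^2-o(1).
\]
Now $\EE S(W)$ is the optimal success probability in the Gaussian experiment where $W$ is random and observed. By $(*)$ and Lemma \ref{transfer}, it is at least $S(\beta^2\EE W)^2-o(1)$. Finally, $\beta^2\EE W_{ab}=\beta^4(1-\delta)\lambda_a\ge(1-\gamma)J(G_a)$ for small $\delta$ and large $\tau$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
For (i), apply Lemma \ref{transfer} to the scale mixture experiment. Build the tempered posterior from Gaussian data with precisions $\beta^{-2}\mathbf J$. Its success probability is at least $S'^2-o(1)$, and by definition it is at most $S(\beta^{-2}\mathbf J)$.

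For (ii), the first inequality follows from $(*)$ and Lemma \ref{transfer}, for any compactly supported $G$ of mean one. Multiplying the precision by $w_{ab}$ multiplies $J$ by $w_{ab}$. So the second inequality follows from (i), applied with a smaller $\gamma$, once we find such a $G$ with $J(G)\le\kappa+\gamma/2$.

The formulas (\ref{fisher}) make sense for the possibly infinite measure $dG=t^{\alpha-1}e^{-t/2}dt$, where $\alpha>\max(-1,-n/2)$. Given $x$, the precision then has a gamma law with shape $m=\alpha+n/2$. Hence $h^2=\frac m{m+1}\EE[t^2\mid x]$, and
\[
J(G)=\frac m{n(m+1)}\iint t^2|x|^2\phi_t(x)\,dx\,dG=\frac m{m+1}\int t\,dG<\infty .
\]
As $\alpha$ decreases to its lower limit, $m/(m+1)\to\kappa$.

Now restrict $G$ to $[1/R,R]$ and let $R\to\infty$. The integrand $|x|^2h^2f$ converges pointwise. It is dominated by the integrable function $|x|^2\int t^2\phi_t\,dG$, so the ratio $J(G)/\int t\,dG$ converges. This ratio is unchanged when the measure is normalized and $t$ is rescaled to have mean one.
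\end{proof}

\begin{proof}[Proof of Corollary \ref{price}]
Choose $\alpha>1$ and $\gamma>0$ with $\alpha(1-\gamma)>1$ and $T\alpha(\kappa+\gamma)<1$. Let $W_{ab}=\alpha w^*_{ab}t_{ab}$. Apply the first inequality of Theorem \ref{lower}(ii) to $\alpha w^*$, and the second to $T\alpha w^*$. This gives
\[
\EE\big[1-S(W)+\PP_{TW}(\hat\cG=\cG)\big]\to0 .
\]
Take for $w$ a value of $W$ at which the bracket is at most its mean.
\end{proof}

\subsection{A fixed number of clusters}

\begin{proof}[Proof of Theorem \ref{fast}]
In model (R), replace $\lambda_{ab}$ by the deterministic number of Lemma \ref{score}, losing a factor of at most $1-C_n\sqrt\delta$. Call $\lambda_{ab}$ the weight of the entry, and let $H_a=\sum_b\lambda_{ab}$. For small $\delta$, (\ref{cond}) implies
\begin{equation}\label{cond2}
\sum_a\exp\{-(1-4\delta)\Delta_r^2H_a/8\}\to0 .
\end{equation}
In particular $\min_aH_a\to\infty$ and $\sum_ae^{-2\tau H_a}\to0$. The same holds for the columns. Since all weights are at most $\tau^{-2}$, we also have $p,q\to\infty$. For independent indicators $\zeta_b$, Hoeffding's inequality gives
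\begin{equation}\label{hoef}
\PP\Big(\Big|\sum_b\lambda_{ab}(\zeta_b-\EE\zeta_b)\Big|>\tau^{-1/2}H_a\Big)\le2e^{-2\tau H_a}.
\end{equation}

\emph{Balance.} By (\ref{hoef}), the following holds with probability $1-o(1)$. In every row $a$, the entries with column label $l$ in a fold of probability $\delta'$ have weight $(\nu_l\delta'+o(1))H_a$. The symmetric statement holds in every column. In addition, the cluster proportions converge, and every label occurs among the first $\lceil\log p\rceil$ rows, or $\lceil\log q\rceil$ columns.

Condition on such labels and folds. In model (R), also condition on fold 0 and the event of Lemma \ref{score}, as in the proof of Theorem \ref{upper}. The remaining entries are independent. By Lemmas \ref{mix}--\ref{bart}, their functions (\ref{increments}) are $(\lambda_{ab},o(1))$-regular.

\emph{Location estimates.} Let $E$ have total weight $I\to\infty$, and let $\bar M$ be the weighted mean of $M_{ab}$ over $E$. By (\ref{r1}), the numerator and denominator of $\loc(E)_i$ have means $2I\bar M_i+o(I)$ and $2I+o(I)$. By (\ref{r2}), their variances are $O(I)$. So $\loc(E)-\bar M\to0$ in probability, uniformly over such sets.

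\emph{Initial labels.} Let $\bar z_k=\sum_l\nu_lz_{kl}$. Fix $0<r\le1$ smaller than a quarter of the least distance between these points. Call row $a$ \emph{good} if $|y_a-\bar z_{k(a)}|\le r'$, where $r'=r\min_k\mu_k/10$. The rows are good independently, each with probability $1-o(1)$.

With probability $1-o(1)$, only $o(p)$ rows are bad, and the candidate centres include a good row from each cluster. The optimal cost is then at most $2r'p+o(p)$. If some $\bar z_k$ had no centre within distance $r$, the cost would be at least $(\mu_k-o(1))(r-r')p$, which is larger. So each $\bar z_k$ has its own centre within distance $r$. After relabelling, $\tilde k(a)=k(a)$ for all good rows. The same argument applies to the columns.

By (\ref{hoef}), with probability $1-o(1)$, the bad columns have weight $o(H_a)$ in every row $a$. Likewise, the bad rows have a vanishing share of the weight of every column.

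\emph{Centres.} By balance in both directions, the true block $(k,l)$ has weight $(\delta\mu_k\nu_l+o(1))\sum_aH_a$ in fold 2. The estimated block differs from it by entries of weight $o(\sum_aH_a)$. It is also independent of the data in fold 2. Hence $\hat z_{kl}\to z_{kl}$ in probability.

\emph{Final labels.} Condition on folds 1 and 2 and on the events above. Fix a row $a$ with label $k$, and a label $k'\ne k$. For an entry in fold 3, let
\[
D=\hat z_{k\tilde l(b)}-z_{kl(b)},\qquad D'=\hat z_{k'\tilde l(b)}-z_{kl(b)},\qquad Y_b=L_{ab}(D')-L_{ab}(D).
\]
Regularity gives
\[
\EE e^{Y_b/2}\le1-\tfrac14\lambda_{ab}(|D'|^2-|D|^2)+\tfrac18\lambda_{ab}|D'-D|^2+o(\lambda_{ab}).
\]
For a good column the right side is $1-\lambda_{ab}|z_{kl(b)}-z_{k'l(b)}|^2/8+o(\lambda_{ab})$. For a bad column it is at most $1+C\lambda_{ab}$. By Markov's inequality and balance,
\[
\PP\Big(\sum_bY_b\ge0\Big)\le\exp\{-(1-3\delta-o(1))\Delta_r^2H_a/8\}.
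\]
A union bound with (\ref{cond2}), and the same argument for the columns, complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
Theorem \ref{fast} with known variances gives $S((1+\gamma)w^*)\to1$.

For the other direction, we may assume by symmetry that $w=(1-\gamma)8\log p/(q\Delta_r^2)$. Reveal $z$ and the column labels, whose proportions converge to $\nu$. The rows are then independent classification problems. Two of the classes are at squared Mahalanobis distance $(8(1-\gamma)+o(1))\log p$. So the Bayes error of each row is at least $p^{-1+\gamma/2}$ for large $p$. A correct partition determines the labels up to $K_1!$ choices. Hence
\[
S(w)\le K_1!\,(1-p^{-1+\gamma/2})^p+o(1)\to0 .
\]

The definition of $w^*$ gives $qw^*\ge c\log(pq)$ for some $c>0$, as one sees by treating $p\ge q$ and $q\ge p$ separately. The remaining claims now follow from Theorems \ref{fast} and \ref{lower}(i).
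\end{proof}

\subsection{Binary observations}

\begin{proof}[Proof of Proposition \ref{binary}]
Take $n=1$. Let $P$ be the true mean of the $j$th observation $y$. The likelihood ratio for a shift $D\in[-2,2]$ is $1+u_D$, where
\[
u_D=\frac{(y-P)\,b_jD}{\tau P(1-P)}.
\]
Thus $|u_D|\le C/\tau$, $\EE u_D=0$ and $\EE u_Du_{D'}=(1+O(1/\tau))\lambda_jDD'$. Expanding the logarithm shows that $\log(1+u_D)$ is $(\lambda_j,C/\tau)$-regular.

Evaluate (\ref{dom}) at the true $M$, where the exponential factor is one, and average over $M$. As in Lemma \ref{transfer}, a draw from the true posterior succeeds with at least the square of the optimal probability. Placing the Bernoulli model on each side of (\ref{dom}) in turn gives the two inequalities.
\end{proof}

\end{document}
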